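# Near-Optimal Checks of Computations for Byzantine-Tolerant Distributed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine workers can be detected by asking other workers to repeat their computations. We determine how much $m$ such checks per round help in solving quasi-strongly monotone variational inequalities. Let $S=\sigma^2/(\mu^2\varepsilon)$, let a fixed fraction below one half of the $n$ workers be Byzantine, and let the noise have a bounded $p$-th moment. Up to logarithmic factors, the noise-dependent part of the optimal number of rounds is $S/n+(S/m)^{p/(2p-2)}$ for $2\le p\le4$, and $S/n+(S/m)^{2/3}$ for $p\ge4$. The previous bound (Tupitsa et al., 2023) is $S/n+n^2\sqrt S/m$. We improve it polynomially for $p\ge4$, and also for $p=2$ under the restriction on attacks that is implicit in its proof. For $p=2$ and unrestricted attacks, we show that no method attains it in general.

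## 1 Introduction

Adversarial training, generative adversarial networks and multi-agent learning lead to variational inequalities (VIs). Large instances are solved on many machines, and in open collaborations some machines may be *Byzantine*, that is, free to send arbitrary messages.

If all participants have access to the same data, any computation can be repeated by a second worker. Gorbunov et al. (2022) used such *checks of computations* for minimization, and Tupitsa et al. (2023) extended them to VIs. Their bounds contain the Byzantine-free complexity plus a large overhead. With one check per round and a constant fraction of Byzantine workers, they give linear speedup only for problems on which a single worker needs $n^6$ samples. We are not aware of any lower bound for a given budget of checks. This paper finds the optimal overhead.

### 1.1 Setting

We look for $x^*\in\mathbb R^d$ with $F(x^*)=0$, where $F(x)=\mathbb E_\xi[g(x,\xi)]$, starting from $x^0$ with $\|x^0-x^*\|\le R$. A server communicates with $n$ workers. An unknown fixed set of at most $B\ge1$ workers is Byzantine, and the others are *regular*. We assume $\delta:=B/n<1/2$.

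In one *round*, the server sends at most one request $(x,\xi)$ to each worker, and a regular worker answers $g(x,\xi)$. The server handles samples only through labels (seeds), and learns about $g$ only from the answers. The first request that uses a sample is *fresh*, and this sample is independent of the past. Every other request that uses it is a *check*. A round contains at most $m$ checks, where $1\le m\le n/2$.

Byzantine workers may collude and may lie when checking. They know everything except future samples and the future random choices of the server.

**Assumptions.** The server knows $B$, $R$ and the constants below.

**Assumption 1.** For some $p\ge2$ and $\sigma>0$, $\mathbb E\|g(x,\xi)-F(x)\|^p\le\sigma^p$ for all $x$.

**Assumption 2** (quasi-strong monotonicity). For some $\mu>0$, $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x$.

**Assumption 3.** Either (Lip) $F$ is $L$-Lipschitz, or (SC) $\|F(x)\|^2\le\ell\langle F(x),x-x^*\rangle$ for all $x$. We set $\kappa=L/\mu$ or $\kappa=\ell/\mu$, respectively.

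For $p=2$ these are the assumptions of Tupitsa et al. (2023) in the homogeneous case. The goal is an output with $\mathbb E\|\widehat x-x^*\|^2\le\varepsilon$, where $0<\varepsilon\le R^2$. Throughout,
$$S=\frac{\sigma^2}{\mu^2\varepsilon},\qquad \lambda=1+\ln n .$$

**Predictable attacks.** Attacks are arbitrary unless stated otherwise. An attack is *predictable* if, whenever the method estimates $F$, the set of workers whose reports are false is settled before the samples for that estimate are drawn. The false values and the answers to checks remain arbitrary.

### 1.2 Our Contributions

**Table 1.** The overhead $\Psi$ in the round complexity $\kappa+S/n+\Psi$. Logarithmic factors and powers of $1-2\delta$ are omitted.

| Citation | Noise | Attacks | Upper bound | Lower bound |
|---|---|---|---|---|
| Tupitsa et al. (2023) | $p=2$ | see Section 1.3 | $nB\sqrt S/m$ | none |
| Theorem 1 | $p=2$ | predictable | $\delta^{1/3}(S/m)^{2/3}$ | none |
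| Theorems 1, 2 | $p=2$ | arbitrary | $\delta S/m$ | $\min\{\delta^2,\delta/m\}S$ |
| Theorems 1, 2 | $2<p<4$ | arbitrary | $(\delta^{2/p}S/m)^{\frac p{2p-2}}$ | $(\delta^2S/m)^{\frac p{2p-2}}$ |
| Theorems 1, 2 | $p\ge4$ | arbitrary | $\delta^{1/3}(S/m)^{2/3}$ | $(\delta^2S/m)^{2/3}$ |

- **Methods with debiasing checks.** Our methods R-SEG-DC and R-SGDA-DC use checks both to ban workers and to cancel the bias caused by undetected lies. They work with batchsize one, need no trusted worker, and allow every $\delta<1/2$.
- **Lower bounds.** We prove lower bounds for all methods, however they choose their checks. For a fixed fraction of Byzantine workers, they match the noise-dependent terms of the upper bounds for every $m$ and $p$, up to logarithms.
- **The role of the noise tails.** The optimal exponent of $S/m$ falls from $1$ at $p=2$ to $2/3$ at $p=4$. It does not fall further, even for bounded noise.

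### 1.3 Related Work

**Methods without checks.** Alistarh et al. (2018) and Karimireddy et al. (2021) defend minimization methods by using the history of each worker, and Shi et al. (2025) study the optimal complexity of methods based on robust aggregation. Adibi et al. (2022) gave the first Byzantine-robust method for min-max problems. In these results, a constant fraction of Byzantine workers removes the linear speedup.

**Redundant computations and verification.** Chen, Wang, et al. (2018) replicate every gradient. Gupta and Vaidya (2019) check at random, call a majority vote only after a disagreement, and suggest checking outliers more often. Gouleakis et al. (2018) verify records with probability proportional to their size. For strongly convex minimization, Gorbunov et al. (2022) obtain an overhead of the form $nB\sqrt S/m$, or $\sqrt{nBS}/m$ if the number of attackers at every step is known. We use votes after disagreements, size-dependent checks, and the restarts and counting of lies through bans from the last paper.

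Our correction is a difference estimator from survey sampling (Cassel et al., 1976), as in prediction-powered inference (Angelopoulos et al., 2023). We handle lying checkers by randomized truncation (Rhee and Glynn, 2015). Making two contaminated laws coincide is a standard lower-bound device (Chen, Gao, and Ren, 2018). Here it must be done online and must withstand adaptive checks.

**On the results from (Tupitsa et al., 2023).** Theorems 5 and 7 of that paper, whose proofs use $\delta\le1/4$, state the complexity
$$O\Big(\kappa\log\frac{R^2}{\varepsilon}+\frac S{n-2B-m}+\frac{nB\sqrt S}{m}\Big)\tag{1}$$
for $p=2$. (They print $\mu\varepsilon$ where their stage lengths give $\mu^2\varepsilon$.) Their Lemma E.1 takes the indicator of an attack outside the expectation over the current samples, which treats the attack as predictable. An omniscient worker can instead wait for a rare large sample and hide it. Section 2.2 shows that (1) cannot bound the number of rounds of any method against such attacks.

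Their methods also resample until most reports are within $C\sigma$ of the average, which creates a bias. For skewed two-point noise with atoms more than $Cn\sigma$ apart, only unanimous rounds pass this test, even without an attack. Our methods do not resample.

## 2 Main Results

We first describe the methods and then show that they are nearly optimal.

### 2.1 Methods with Debiasing Checks

We may assume $p\in[2,4]$, since Assumption 1 with $p>4$ implies it with $p=4$. For predictable attacks we take $p=2$.

The methods run in stages, and a stage makes $K$ calls to an estimator of $F$. The estimator uses the reports of workers who occupy $N$ numbered *seats*. Put $k=\lfloor m/\delta\rfloor$ and
$$u=u(K)=\begin{cases}(\delta K/\lambda^3)^{1-2/p}&\text{(arbitrary attacks)},\\ (\delta K)^{1/2}&\text{(predictable attacks)},\end{cases}\qquad N=\min\Big\{\Big\lceil\frac n4\Big\rceil,\Big\lfloor\frac m\delta\max\{1,u\}\Big\rfloor\Big\}.$$
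Seat $i\le k$ has base checking rate $\beta_i=\delta$. For $k<i\le N$, put $\beta_i=m/(\lambda i)$ for arbitrary attacks and $\beta_i=m/N$ for predictable ones. Then $\beta_i\le\delta$ and $\sum_i\beta_i\le2m$.

Let $s=3\sigma/(1-2\delta)$. For $z\in\mathbb R^d$ define
$$\nu(z)=\min\Big\{N,\max\big\{k,\lfloor N(s/\|z\|)^{p-2}\rfloor\big\}\Big\},\qquad h_i(z)=\frac{z\,\mathbf 1\{i\le\nu(z)\}}{\nu(z)},$$
with $\nu(0)=N$. Thus $\sum_{i=1}^Nh_i(z)=z$, and $h_i(z)=z/N$ when $p=2$. For $p>2$, small deviations are averaged over all seats, while large ones are taken only from the most frequently checked seats. Finally, put
$$\Lambda=\Big\lceil\frac2{(1-2\delta)^2}\ln\frac{8n^2R^2}\varepsilon\Big\rceil .$$

To *sweep* a list of requests means to process it in order, $m$ requests per round (possibly fewer in the last round). Each round's requests go to distinct unbanned workers, chosen afresh and uniformly at random.

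**Procedure Estimate$(x)$.** First fill the empty seats one at a time, each with a uniformly random worker who is neither banned nor seated.

1. *Center.* All unbanned workers answer fresh requests at $x$. Let $c$ be a geometric median of the answers.
2. *Reports.* The worker in seat $i$ receives a fresh request $(x,\xi_i)$ and reports $y_i$. Put $\bar y=c+\sum_ih_i(y_i-c)$.
3. *Screening.* Draw independent Poisson variables $M_i$ with means
$$\pi_i=\beta_i+\frac{mN}{s^2}\|h_i(y_i-c)\|^2,$$
and form a list with $M_i$ copies of each $(x,\xi_i)$. For $j=1,2,\dots$, sweep the list. As soon as an answer differs from the corresponding report, go to Step 4. After each sweep without a mismatch, stop with probability $1/4$ and return $\bar y$.
4. *Vote.* Sweep the distinct requests of the list $\Lambda$ times, and let $v_i$ be a most frequent answer to $(x,\xi_i)$. Permanently ban and unseat every worker whose answer to such a request in Step 2 or 3 differs from $v_i$. Return
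$$\bar y+\Big(\frac43\Big)^{j-1}\sum_{i:M_i\ge1}\frac{M_i}{\pi_i}\big(h_i(v_i-c)-h_i(y_i-c)\big).$$

For a predictable attack, the set $\{i:y_i\ne g(x,\xi_i)\}$ is fixed before Step 1. We write $\widehat F(x)$ for the output of a call. A round of Steps 1–3 has *cost* one. A vote on $A$ requests has cost $\lceil A/m\rceil$, and it lasts $\Lambda$ times as many rounds.

**Stages.** A stage starts with empty seats at a point $x_0$ and uses $\gamma=16/(\mu K)$. Under (Lip), R-SEG-DC makes $K/2$ stochastic extragradient steps (Juditsky et al., 2011),
$$\widetilde x_l=x_l-\gamma\widehat F(x_l),\qquad x_{l+1}=x_l-\gamma\widehat F(\widetilde x_l),$$
and returns the average of the points $\widetilde x_l$. Under (SC), R-SGDA-DC makes $K$ steps $x_{l+1}=x_l-\gamma\widehat F(x_l)$ and returns the average of $x_0,\dots,x_{K-1}$. If the next round or vote would raise the cost of the stage above $704K$, the stage is abandoned and returns $x_0$.

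**Restarts.** Define $\Phi$ and $K_*>0$ by
$$\Phi(K)=\frac4{nK}+\frac{2\delta}{mK\,u(K)},\qquad\Phi(K_*)=\frac{\mu^2\varepsilon}{2^{16}s^2}.$$
Starting from $x^0$, run $r=\lceil\log_8(4R^2/\varepsilon)\rceil$ stages. Stage $t$ starts at the previous output and has $K_t=2\lceil\max\{16\kappa,2^{t-r-1}K_*\}\rceil$. The final output $\widehat x$ is the projection of the last stage's output onto the ball of radius $R$ around $x^0$. If more than $B$ workers are ever banned, stop and output $x^0$.

**Theorem 1.** *Let Assumptions 1–3 hold with $p\in[2,4]$, and put $\bar S=S/(1-2\delta)^2$. Then R-SEG-DC under (Lip), and R-SGDA-DC under (SC), satisfy $\mathbb E\|\widehat x-x^*\|^2\le\varepsilon$. They always stop within*
$$O\Big(T_0+\Lambda\min\Big\{T_0,\frac{nB}m\Big\}\Big)\ \text{ rounds},\qquad T_0=\kappa\log\frac{2R^2}\varepsilon+\frac{\bar S}n+\Psi,$$
*where the hidden constant is absolute and*
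$$\Psi=\begin{cases}\big(\delta^2\lambda^{3p-6}(\bar S/m)^p\big)^{1/(2p-2)}&\text{for arbitrary attacks},\\ \delta^{1/3}(\bar S/m)^{2/3}&\text{for predictable attacks and }p=2.\end{cases}$$

The proof is in Appendix B. The term containing $\Lambda$ pays for the votes. It changes the bound by at most a logarithmic factor, and it is $o(T_0)$ as $\varepsilon\to0$.

To compare with (1), note that
$$\delta^{1/3}(S/m)^{2/3}=(S/n)^{1/3}\big(\sqrt{BS}/m\big)^{2/3}\le\frac Sn+\frac{\sqrt{BS}}m .$$
For predictable attacks, the coefficient $nB$ of $\sqrt S/m$ therefore drops to at most $\sqrt B$. Up to logarithms, the same holds for arbitrary attacks when $p\ge4$. For $m=1$ and $B\asymp n$, linear speedup begins at $S\approx n^3$ instead of $S\approx n^6$.

### 2.2 Lower Bounds

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $p\in[2,\infty]$, where $p=\infty$ means that the noise is bounded by $\sigma$. For every randomized method that uses at most $T$ rounds, there are an attack and a one-dimensional problem $F(x)=\mu(x-x^*)$, satisfying $|x^0-x^*|\le R$ and Assumption 1, such that*
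$$\mathbb E|\widehat x-x^*|^2\ge c_0\min\left\{R^2,\ \frac{\sigma^2}{\mu^2}\left(\frac1{nT}+\frac{\delta^2}{\lambda^2mT^{3/2}}+\frac{\min\{\delta^2,\delta/m\}}{\lambda^2T^{2-2/p}}\right)\right\}.$$

The proof is in Appendix C. The attack answers all checks truthfully, so trusted checkers would not help. Solving for $T$ and comparing with Theorem 1 gives the following.

**Corollary 1.** *Let $\delta$ lie in a fixed compact subinterval of $(0,1/2)$, let $\varepsilon<c_0R^2$, and put $\bar p=\min\{p,4\}$. Up to logarithmic factors and the additive term $\kappa\log(2R^2/\varepsilon)$, the optimal number of rounds is*
$$\frac Sn+\Big(\frac Sm\Big)^{\bar p/(2\bar p-2)}.$$
*For $p=2$ and $m\ge\min\{B,n/B\}$, it is $S/n+\delta S/m$ in the same sense, and this also holds as $\delta\to0$.*

In particular, take $p=2$, $\mu=\kappa=1$, $m=1$ and $B=\lfloor n/5\rfloor$. As $\varepsilon\to0$, every method needs $\Omega(S/\log^2n)$ rounds, whereas (1) is $O(S/n)$. So (1) is unattainable against arbitrary attacks for large $n$. Under bounded variance alone and at a constant Byzantine fraction, linear speedup requires $m=\Omega(n/\log^2n)$.

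## 3 Conclusion

We have found, up to logarithms, the optimal trade-off between checks and rounds for a constant fraction of Byzantine workers and every moment condition $p\ge2$.

Some questions remain. The dependence on $\delta\to0$ is settled only in the case stated in Corollary 1. Our lower bounds concern the noise-dependent terms and arbitrary attacks. Like earlier methods with checks, ours need shared data, reproducible computations and a known noise level. The study is theoretical, and the constants are not optimized.

## A Auxiliary Results

The *ideal run* performs the same sweeps as the real one, but always sets $v_i=g(x,\xi_i)$. It bans only Byzantine workers, so they form at most a $\delta$ fraction of the unbanned workers. In this appendix and in Section B.1, we study one stage of the ideal run with the cost limit removed. We condition on the history before the stage.

Fix a call at $x$. Let $\mathbb E_0$ and $\mathbb E_2$ be the expectations given the history just before Step 1 and just after Step 2. Put
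$$z_i=g(x,\xi_i)-c,\qquad F^\circ=c+\sum_ih_i(z_i),\qquad I_i=\mathbf 1\{y_i\ne g(x,\xi_i)\}.$$

**Lemma A.1.** *We have $\mathbb E_0\|z_i\|^p\le s^p$, $\mathbb E_0F^\circ=F(x)$, and*
$$\mathbb E_0\|F^\circ-F(x)\|^2\le\sum_i\mathbb E_0\|h_i(z_i)\|^2\le3s^2/N .$$

*Proof.* Let $a_j$ be the answers in Step 1, and let $\mathcal G$ be the set of regular workers. The median satisfies $\sum_j(\|c-a_j\|-\|F(x)-a_j\|)\le0$. A regular term is at least $\|c-F(x)\|-2\|a_j-F(x)\|$, and a Byzantine term is at least $-\|c-F(x)\|$. Hence
$$(1-2\delta)n\,\|c-F(x)\|\le2\sum_{j\in\mathcal G}\|a_j-F(x)\|.$$
Minkowski's inequality gives $(\mathbb E_0\|z_i\|^p)^{1/p}\le\sigma+2\sigma/(1-2\delta)\le s$.

Given $c$, the $z_i$ are independent copies of a vector $z$ with mean $F(x)-c$. Since $\sum_ih_i(z)=z$, the conditional mean of $F^\circ$ is $F(x)$. Independence gives the first inequality. As $\max\{1,\lfloor a\rfloor\}\ge a/2$ for $a>0$,
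$$\sum_i\|h_i(z)\|^2=\frac{\|z\|^2}{\nu(z)}\le\frac{\|z\|^2}N+\frac{2\|z\|^p}{Ns^{p-2}},$$
which gives the second. ∎

**Lemma A.2.** *We have $\mathbb E_2\widehat F(x)=F^\circ$ and*
$$\mathbb E_2\|\widehat F(x)-F^\circ\|^2\le3\sum_iW_i,\qquad W_i:=I_i\Big(\frac{\|h_i(z_i)\|^2}{\beta_i}+\frac{s^2}{mN}\Big).$$
*If $I_i=1$, the worker in seat $i$ is banned in this call with conditional probability at least $\beta_i/4$.*

*Proof.* Put $d_i=h_i(z_i)-h_i(y_i-c)$ and $D=\sum_iM_id_i/\pi_i$. Then $d_i=0$ if $I_i=0$, and
$$\mathbb E_2D=F^\circ-\bar y,\qquad\mathbb E_2\|D-\mathbb E_2D\|^2=\sum_i\|d_i\|^2/\pi_i.$$

Now condition also on the $M_i$. Let $M^-=\sum_iI_iM_i$ be the number of *false copies* in the list. If $M^-=0$, then $\widehat F(x)-\bar y=D=0$.

Suppose $M^-\ge1$. Consider the screening in which every coin says "continue", and let $J$ be its first sweep with a mismatch. A sweep has no mismatch only if all false copies go to Byzantine workers. Whatever happened before, this has probability at most $a:=2^{-M^-}$. So $\mathbb P(J>j)\le a^j$.

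The actual screening agrees with this one until a coin says "stop", and the coins are independent of $J$. Thus the vote occurs with probability $(3/4)^{J-1}$ given $J$, however the Byzantine checkers behave. It follows that $\widehat F(x)-\bar y$ has mean $D$ and variance $\|D\|^2(\mathbb E(4/3)^{J-1}-1)$. Since $a\le1/2$,
$$\mathbb E(4/3)^{J-1}-1=\frac14\sum_{j\ge1}(4/3)^j\,\mathbb P(J>j)\le\frac{a/3}{1-4a/3}\le a .$$
By Cauchy–Schwarz, $\|D\|^2\le M^-\sum_iM_i\|d_i\|^2/\pi_i^2$. Also $aM^-\le1/2$. Averaging over the $M_i$ proves unbiasedness and gives
$$\mathbb E_2\|\widehat F(x)-F^\circ\|^2\le\frac32\sum_i\frac{\|d_i\|^2}{\pi_i}\le3\sum_iI_i\frac{\|h_i(z_i)\|^2+\|h_i(y_i-c)\|^2}{\pi_i}\le3\sum_iW_i .$$

Finally, $M_i\ge1$ with probability at least $1-e^{-\beta_i}\ge\beta_i/2$. If also $I_i=1$, the first sweep has a mismatch with probability at least $1/2$, and the vote then bans the worker. ∎

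**Lemma A.3.** *During a stage, the expected number of Byzantine occupants of seat $i$ is at most $4\delta$. The expected number of false reports from this seat is at most $16\delta/\beta_i$.*

*Proof.* When a seat is filled, fewer than $n/4$ workers are seated, so more than $n/4$ regular workers are available. The new occupant is Byzantine with conditional probability at most $4\delta/(1+4\delta)$. A regular occupant stays until the stage ends. Summing the geometric series gives the first claim.

By Lemma A.2, the expected number of bans at seat $i$ is at least $\beta_i/4$ times the expected number of false reports. It is also at most $4\delta$. ∎

## B Proofs for R-SEG-DC and R-SGDA-DC

### B.1 One Stage

**Lemma B.1.** *Let $e_1,\dots,e_K$ be the errors $\widehat F(x)-F(x)$ of the calls in a stage. Each has conditional mean zero, and $\sum_l\mathbb E\|e_l\|^2\le147Ks^2/N$.*

*Proof.* By Lemmas A.1 and A.2, each error is conditionally centered and has second moment at most $3s^2/N+3\sum_i\mathbb EW_i$. We split the seats into two groups.

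*Seats $i\le k':=\min\{k,N\}$.* Their functions $h_i$ coincide, so Lemma A.1 gives $\mathbb E_0\|h_i(z_i)\|^2\le3s^2/(Nk')$. Moreover, $I_i=0$ unless the occupant is Byzantine. This event is determined before Step 1 and has probability at most $4\delta$ by Lemma A.3. So in each call
$$\sum_{i\le k'}\mathbb EW_i\le4\delta k'\Big(\frac{3s^2}{\delta Nk'}+\frac{s^2}{mN}\Big)\le\frac{16s^2}N .$$

*Seats $k<i\le N$.* These exist only if $u>1$, and then $m/\delta<i\le N\le mu/\delta$. Let $V$ be the sum of $\mathbb EW_i$ over these seats and all $K$ calls. We show that $V\le32Ks^2/N$.

For predictable attacks, $I_i$ is known before Step 1, $h_i(z)=z/N$ and $\beta_i=m/N$. Hence $\mathbb E_0W_i\le2I_is^2/(mN)$. By Lemma A.3,
$$V\le N\cdot\frac{16\delta N}m\cdot\frac{2s^2}{mN}=\frac{32s^2}N\cdot\frac{\delta N^2}{m^2}\le\frac{32s^2}N\cdot\frac{u^2}\delta=\frac{32Ks^2}N .$$

For arbitrary attacks, $u>1$ forces $p>2$. If $h_i(z)\ne0$, then $\nu(z)\ge i>k$, so $\|z\|\le s(N/i)^{1/(p-2)}$ and $\|h_i(z)\|\le\|z\|/i$. With $\beta_i=m/(\lambda i)$, this gives the deterministic bound
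$$\frac{W_i}{\beta_i}\le I_i\Big(\frac{\lambda^2s^2}{m^2}\Big(\frac Ni\Big)^{\frac2{p-2}}+\frac{\lambda is^2}{m^2N}\Big)\le I_i\,\frac{2\lambda^2s^2}{m^2}\,u^{\frac{4-p}{p-2}}\,\frac Ni .$$
The last step uses $1\le N/i\le u$ and $p\le4$. By Lemma A.3 and $\sum_{i\le N}1/i\le\lambda$,
$$V\le\frac{32\delta\lambda^3s^2N}{m^2}\,u^{\frac{4-p}{p-2}}\le\frac{32s^2}N\cdot\frac{\lambda^3u^{p/(p-2)}}\delta=\frac{32Ks^2}N .$$

The total is at most $(3+3\cdot16+3\cdot32)Ks^2/N=147Ks^2/N$. ∎

**Lemma B.2.** *The expected cost of a stage is at most $44K$.*

*Proof.* In a call, let $M^+=\sum_i(1-I_i)M_i$. By Lemma A.1,
$$\mathbb E_0M^+\le\sum_i\beta_i+\frac{mN}{s^2}\sum_i\mathbb E_0\|h_i(z_i)\|^2\le5m .$$

In a screening sweep, at most $M^+/m+1$ rounds contain no false copy. Each other round ends the screening with probability at least $1/2$, so there are at most two such rounds in expectation. Sweep $j$ is reached with probability at most $(3/4)^{j-1}$. The expected cost of Steps 1–3 is therefore at most $2+4(5+3)=34$.

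A vote costs at most $1+(M^++A^-)/m$, where $A^-$ is the number of seated workers it bans for false reports. By Lemma A.3, the expected sum of the numbers $A^-$ over the stage is at most $4\delta N$. The expected total cost is thus at most $40K+4\delta N/m$, and $\delta N/m\le\max\{1,u\}\le K$. ∎

**Lemma B.3.** *If $K\ge32\kappa$ is even, the average $\bar x$ returned by the stage satisfies*
$$\mathbb E\|\bar x-x^*\|^2\le\frac1{16}\|x_0-x^*\|^2+\frac{7056s^2}{\mu^2}\Phi(K).$$

*Proof.* Under (Lip) we have $\gamma\le1/(2L)$. Let $G=F(x_l)+e$ and $G'=F(\widetilde x_l)+e'$ be the two estimates in step $l$. Expanding the square gives
$$\|x_{l+1}-x^*\|^2=\|x_l-x^*\|^2-2\gamma\langle G',\widetilde x_l-x^*\rangle-\gamma^2\|G\|^2+\gamma^2\|G'-G\|^2 .$$
Here $\|G'-G\|^2\le3L^2\gamma^2\|G\|^2+3\|e\|^2+3\|e'\|^2$, and $3L^2\gamma^2\le1$. Unbiasedness and Assumption 2 give $\mathbb E\langle G',\widetilde x_l-x^*\rangle\ge\mu\,\mathbb E\|\widetilde x_l-x^*\|^2$. Summing over the $K/2$ steps and applying Jensen's inequality, we get
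$$\gamma\mu K\,\mathbb E\|\bar x-x^*\|^2\le\|x_0-x^*\|^2+3\gamma^2\sum_{l=1}^K\mathbb E\|e_l\|^2.\tag{2}$$

Under (SC) we have $\gamma\le1/\ell$, so $\gamma^2\|F(x_l)\|^2\le\gamma\langle F(x_l),x_l-x^*\rangle$. Therefore
$$\mathbb E\|x_{l+1}-x^*\|^2\le(1-\gamma\mu)\,\mathbb E\|x_l-x^*\|^2+\gamma^2\mathbb E\|e_{l+1}\|^2,$$
and summation again gives (2).

Now substitute $\gamma=16/(\mu K)$, Lemma B.1 and $1/(KN)\le\Phi(K)$ into (2). ∎

### B.2 Proof of Theorem 1

*Accuracy of the ideal run.* Restore the cost limit. By Lemma B.2 and Markov's inequality, each stage is abandoned with conditional probability at most $44/704=1/16$. Otherwise its output equals that of the unlimited stage. Let $E_t$ be the mean squared error after stage $t$. Lemma B.3 gives
$$E_t\le\frac18E_{t-1}+\frac{7056s^2}{\mu^2}\Phi(K_t).$$
The function $\Phi$ is decreasing and satisfies $\Phi(K/2)\le4\Phi(K)$. Hence $\Phi(K_t)\le4^{r-t}\Phi(K_*)$, and
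$$E_r\le8^{-r}R^2+\frac{2\cdot7056}{2^{16}}\varepsilon\le\frac\varepsilon2 .$$
The final projection does not increase the error, because the ball contains $x^*$.

*Accuracy of the real run.* A vote follows two different answers to the same request, so it bans at least one worker. The ideal run thus has at most $B$ votes, each on at most $n$ requests. The $\Lambda$ voters on a request are drawn independently, and each is Byzantine with probability at most $\delta$. By Hoeffding's inequality, at least half of them are Byzantine with probability at most $\exp(-\Lambda(1-2\delta)^2/2)$.

By the union bound, the real and ideal runs coincide except with probability $\varepsilon/(8R^2)$. The squared error never exceeds $4R^2$, so $\mathbb E\|\widehat x-x^*\|^2\le\varepsilon$.

*Number of rounds.* One of the two terms of $\Phi(K_*)$ is at least half of their sum. Solving for $K_*$ in either case gives $K_*=O(\bar S/n+\Psi)$. Since $\kappa\ge1$,
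$$\sum_tK_t\le r(32\kappa+2)+2K_*=O(T_0).$$
The total cost is therefore always $O(T_0)$. The real run has at most $B+1$ votes, so their total cost is also at most $(B+1)\lceil n/m\rceil$. A unit of cost is one round outside votes and $\Lambda$ rounds in votes. This gives the stated bound. ∎

## C Proof of Theorem 2

It suffices to prove the bound for each of the three terms separately.

### C.1 Reduction to Testing

Fix $q\le1/4$ and $0\le\theta_0<\theta_1\le q$. For $\theta\in\{\theta_0,\theta_1\}$, let $\xi\sim\mathrm{Bernoulli}(q+\theta)$ and
$$g(x,\xi)=\mu(x-x^0)-a(\xi-q-\theta_0),\qquad a=\min\Big\{\sigma(2q)^{-1/p},\frac{\mu R}{\theta_1-\theta_0}\Big\}.$$
Assumption 1 holds because $|\xi-\mathbb E\xi|\le1$ and $\operatorname{Var}\xi\le2q$. The two solutions are $x^0$ and $x^0+\Delta$, where
$$\Delta=\min\big\{R,\ \sigma(2q)^{-1/p}(\theta_1-\theta_0)/\mu\big\}.\tag{3}$$

Suppose the two laws of the server's observations are within total variation distance $1/2$. Then, for one of the two problems, the output is at distance at least $\Delta/2$ from the solution with probability at least $1/4$. Its mean squared error is at least $\Delta^2/16$.

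An answer is equivalent to a bit, whatever the point $x$. Without an attack, the server sees at most $nT$ independent bits. Take $q=1/4$, $\theta_0=0$ and $\theta_1=1/(4\sqrt{nT})$. The Kullback–Leibler divergence is at most $nT\theta_1^2/(q(1-q))=1/3$. Pinsker's inequality and (3) give the term $1/(nT)$.

### C.2 The Attack

Let $q\in\{1/(4T),1/4\}$ and $0<\rho\le1/60$. Put
$$b=\frac\delta{20},\qquad\eta=\frac{b\sqrt{q/T}}{180\lambda}\le\frac{bq}{90},\qquad\theta_0=\eta,\qquad\theta_1=(1+\rho)\eta .$$
For a binary word $y$ of length $t\le T$ with $|y|$ ones, define
$$Z_\theta(y)=\Big(\frac{q+\theta}q\Big)^{|y|}\Big(\frac{1-q-\theta}{1-q}\Big)^{t-|y|},\qquad w_\theta(y)=1-(1-b)Z_\theta(y).$$

Call $y$ *typical* if, for each $t'\le t$, the number of ones among its first $t'$ bits is within $8\lambda\sqrt{qT}$ of $qt'$. Let $P_q$ be the law of independent $\mathrm{Bernoulli}(q)$ bits. We use Freedman's (1975) inequality: for a martingale started at zero, with increments bounded by one and total conditional variance at most $v$, the maximal absolute value exceeds $H$ with probability at most $2\exp(-H^2/(2v+2H/3))$. Since $qT\ge1/4$, a word of length $T$ is atypical with $P_q$-probability at most $2e^{-5\lambda}\le1/(20n)$.

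For typical $y$ and $0\le\theta\le2\eta$,
$$|\partial_\theta\ln Z_\theta(y)|=\frac{\big||y|-t(q+\theta)\big|}{(q+\theta)(1-q-\theta)}\le\frac{9\lambda\sqrt{qT}}{q/2}=\frac b{10\eta}.$$
Thus $|\ln Z_\theta|\le b/5$ and $|Z_\theta-1|\le b/4$. Using $\partial_\theta w_\theta=-(1-w_\theta)\partial_\theta\ln Z_\theta$, we obtain
$$\frac{3b}4\le w_\theta(y)\le\frac{5b}4,\qquad|\partial_\theta\ln w_\theta(y)|\le\Big|\partial_\theta\ln\frac{w_\theta(y)}{1-w_\theta(y)}\Big|\le\frac1\eta.\tag{4}$$

Mark each worker independently with probability $b$. Marked workers answer checks truthfully. On a fresh request, a marked worker looks at the word $y$ formed by its earlier fresh reports. If $y$ is typical and the new bit is one, it reports zero with probability
$$\frac{\theta}{(q+\theta)\,w_\theta(y)},$$
which is at most one by (4). In all other cases it reports the true bit.

More than $B$ workers are marked with probability at most $1/20$, by Markov's inequality. On that event the actual adversary corrupts nobody. We analyze the process in which marked workers always attack, which changes each of the two laws by at most $1/20$ in total variation. A lower bound on average over the Byzantine set also holds for some fixed set.

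**Lemma C.1.** *For either value of $\theta$ and every typical word $y$, a worker's reports begin with $y$ with probability $P_q(y)$. Given these reports, the worker is marked with probability $w_\theta(y)$.*

*Proof.* We use induction on the length, starting with the empty word. The probability of being unmarked and reporting $y$ is $(1-b)Z_\theta(y)P_q(y)$. So the first claim for $y$ implies the second. With $w=w_\theta(y)$, the next report is then one with probability
$$(1-w)(q+\theta)+w(q+\theta-\theta/w)=q,$$
which gives the first claim for the extensions of $y$. ∎

The attack does not depend on the server's actions. We may therefore generate in advance the $n\times T$ tables $X$ of true bits and $Y$ of reports, one row per worker. Give the server all of $Y$ and $mT$ adaptive queries to entries of $X$. This suffices to simulate the method. By Lemma C.1, the two laws of $Y$ agree on the tables whose rows are all typical. These tables have probability at least $19/20$.

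### C.3 The Information in the Checks

**Lemma C.2.** *Given a table $Y$ with typical rows, the divergence between the two laws of the query transcript is*
$$O\Big(\rho^2\eta mT\Big(1+\frac{\min\{1,\eta T\}}b\Big)\Big).$$

*Proof.* Given $Y$, the rows of $X$ are independent. A query to an entry reported as one, or to an entry queried before, gives no information. We ignore such queries.

Consider a row with reports $y$. If it is unmarked, its true bits equal $y$. If it is marked, the joint law of its true bits and reports factors as $\prod_t\mathbb P(X_t,Y_t\mid Y_{<t})$. So the true bits are independent given $y$.

When $y_t=0$, Lemma C.1 and Bayes' rule give
$$\mathbb P(Y_t=0\mid y_{<t},\text{marked})=(1-q)\,\frac{w_\theta(y_{\le t})}{w_\theta(y_{<t})}.$$
Under the same conditioning, the event $\{X_t=1,Y_t=0\}$ has probability $\theta/w_\theta(y_{<t})$. Hence, given $y$ and the mark, $X_t=1$ with probability
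$$f_{\theta,t}=\frac\theta{(1-q)\,w_\theta(y_{\le t})}.$$
Put $\bar f=4\eta/b\le1/90$. For $\theta\in[\eta,2\eta]$, (4) yields
$$\bar f/5\le f_{\theta,t}\le\bar f,\qquad|\partial_\theta\ln f_{\theta,t}|\le2/\eta,\qquad|\partial_\theta\ln(1-f_{\theta,t})|\le3\bar f/\eta.\tag{5}$$

Let $\alpha_\theta$ be the conditional probability that the next query, to entry $t$ of this row, returns one. Then $\alpha_\theta\le\bar f$. If $|\ln(\alpha_{\theta_0}/\alpha_{\theta_1})|\le\chi$, the divergence contributed by this query is at most
$$\frac{(\alpha_{\theta_0}-\alpha_{\theta_1})^2}{\alpha_{\theta_1}(1-\alpha_{\theta_1})}\le2\alpha_{\theta_1}\chi^2e^{2\chi}.\tag{6}$$
Call the row *exposed* if an earlier query has revealed a false report in it.

*Exposed rows.* Here $\alpha_\theta=f_{\theta,t}$. By (5) we can take $\chi=2\rho$, so (6) is $O(\rho^2\eta/b)$.

*Other rows.* Let $A$ be the set of zero entries of the row queried so far, and put $\tau=|A|\bar f$. Then
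$$\alpha_\theta=f_{\theta,t}\,\frac{o_\theta}{1+o_\theta},\qquad o_\theta=\frac{w_\theta(y)}{1-w_\theta(y)}\prod_{t'\in A}(1-f_{\theta,t'}),$$
where $o_\theta$ is the posterior odds of the mark. By (4) and (5),
$$\alpha_\theta\le2b\bar fe^{-\tau/5}=8\eta e^{-\tau/5},\qquad|\partial_\theta\ln\alpha_\theta|\le3(1+\tau)/\eta .$$
We can take $\chi=3\rho(1+\tau)\le(1+\tau)/20$. Then (6) is at most
$$144\rho^2\eta(1+\tau)^2e^{(1-\tau)/10}=O(\rho^2\eta),$$
uniformly in $\tau$.

A query exposes a new row with probability at most $8\eta$, and a row has $T$ entries. The expected number of informative queries to exposed rows is therefore at most $mT\min\{1,8\eta T\}$. The chain rule for the divergence completes the proof. ∎

### C.4 Choice of the Parameters

Choose $\rho$ so that the divergence in Lemma C.2 is at most $1/8$. By Pinsker's inequality, the two laws of the observations are then within total variation distance $1/4+1/20+2/20<1/2$. By Section C.1, the error is at least $\Delta^2/16$, where $\theta_1-\theta_0=\rho\eta$ in (3).

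For $q=1/4$ we have $\eta=b/(360\lambda\sqrt T)$, and the divergence is $O(\rho^2m\sqrt T)$. Take $\rho^2$ to be a small absolute multiple of $1/(m\sqrt T)$. Then
$$(2q)^{-2/p}\rho^2\eta^2=\Omega\Big(\frac{\delta^2}{\lambda^2mT^{3/2}}\Big).$$

For $q=1/(4T)$ we have $\eta=b/(360\lambda T)$, and the divergence is $O(\rho^2\delta m)$. Take $\rho^2$ to be a small absolute multiple of $\min\{1,1/(\delta m)\}$. Then
$$(2q)^{-2/p}\rho^2\eta^2=\Omega\Big(\frac{\min\{\delta^2,\delta/m\}}{\lambda^2T^{2-2/p}}\Big).$$

These are the two remaining terms of Theorem 2. ∎
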